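# Sharp Rare-Category Stability and Optimal Categorical Coordinates for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching generates a categorical variable by encoding its levels as points of a Euclidean space. Every encoding is correct when the velocity field is exact, yet experiments indicate that the choice matters under imbalance. We ask how small the uniform velocity error must be for a category of probability $\rho$ to retain half of its mass. In the worst case over categorical laws with at least three levels, the answer is $\rho^{1/4+o(1)}$ for one-hot coordinates, $\rho^{1/10+o(1)}$ for three-level logit coordinates, and $\rho^{1+o(1)}$ for integer labels. No fixed codebook avoids a power law. We determine the best exponent at each aspect ratio up to an absolute constant, and show that $1/4$ is asymptotically optimal when the aspect ratio is subpolynomial in the number of levels. Knowing one frequent category removes the power law: dummy coding with that reference tolerates errors of order $(\log(1/\rho))^{-1/2-o(1)}$, which no encoding can improve. For flat joint models of mixed data, a convex-hull criterion identifies the fragile rare rows.

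## 1 Introduction

A tabular record $X=(X^{(c)},X^{(d)})$ has a numerical part and a categorical part. Before Flow Matching (FM; Lipman et al., 2023) can be applied, each level of $X^{(d)}$ must be replaced by a vector. The population flow reproduces the data law for any distinct vectors. Encodings therefore differ through the errors of the learned field and through the response of the flow to those errors.

Shen and Shen (2026) propose scaled-logit coordinates. They report gains over one-hot coordinates under severe imbalance, and further gains from a block-conditional factorization. Their stability bounds are additive and do not rank the encodings. They leave open the flat joint model, maximum-probability decoding, and the effect of the reference category. This paper addresses the question behind their study: which coordinates protect a rare category from velocity error, and by how much?

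### 1.1 Rare Categories and Geometric Structure

The answer comes from running the exact flow backward from a rare codeword. The trajectory is repelled by the frequent codewords, and it may land on the surface where two of them are equally likely. The backward flow contracts exponentially toward that surface. The noise seeds of the rare category then occupy a sliver, of width a power of $\rho$, between the seeds of two frequent categories. A learned field that separates those two categories slightly too sharply empties the sliver. The angles between codewords decide whether this happens and how thin the sliver is.

### 1.2 Related Work and Positioning

General guarantees for deterministic samplers give additive Wasserstein or total-variation bounds under regularity conditions (Benton et al., 2024; Li et al., 2024; Huang et al., 2025; Chewi et al., 2026). Small mean-square error alone is known to be insufficient (Li et al., 2024; Zhou, 2026). We assume that the error is small everywhere and ask for relative accuracy on a rare category.

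The closest work studies the exact flow toward finitely many atoms or separated clusters. Wan et al. (2025) prove late-time absorption. Pierret et al. (2026) study the topology of the sets of seeds sent to each atom, and give a four-point example in which one such set runs along the symmetry axes between the others. Bozorgnia (2026) solves the two-atom case by quantiles and determines when three equally weighted atoms give optimal-transport cells. These papers do not quantify the dependence of stability on rarity or on the encoding.

Our limiting dynamics is a weighted form of the distance-gradient flow of Lieutier (2004), and of particle motion on Burgers shocks (Bogaevsky, 2004; Khanin and Sobolevski, 2016). Biccari et al. (2026) obtain the unweighted version as a late-time limit of FM. We derive it as a small-probability limit and show that the energy it dissipates governs the tolerance to velocity error.

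### 1.3 Contributions

*(1) Stability of the flat joint model.* We bound the tolerance of a rare category on both sides by a geometric exponent, without a margin condition or a bound on the learned Lipschitz constant (Theorems 3.2 and 3.3).

*(2) Exact exponents.* We compute the worst-case exponent of one-hot coordinates, of every three-level encoding, and of several other standard encodings (Theorem 4.1). Logit coordinates are better than one-hot coordinates for three levels and no better for four or more.

*(3) Limits of fixed encodings.* We find the optimal trade-off between the exponent and the aspect ratio of the codebook (Theorem 5.1).

*(4) A nearly optimal encoding.* Dummy coding with a frequent reference has the best possible tolerance up to an iterated logarithm (Theorem 5.2). This also separates flat from block-conditional generation.

## 2 Mathematical Background

*Notation.* We write $\gamma$ for the standard Gaussian measure, $\Phi$ for the normal distribution function, and $\bar\Phi=1-\Phi$. The rare category is $k$. Throughout,
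$$\pi_k=\rho\to0,\qquad a=\log(1/\rho).$$
Only the category probabilities and the learned field vary with $\rho$. Unless called absolute, constants may depend on everything that is held fixed.

### 2.1 Mixed Data and Codebooks

Let $X^{(d)}\in\{1,\dots,K\}$ have positive probabilities $\pi_j$. Let $X^{(c)}\in\mathbb R^p$ have compactly supported conditional laws, where $p=0$ is allowed. A *codebook* is a list $z=(z_1,\dots,z_K)$ of distinct vectors. The encoded row $(X^{(c)},z_{X^{(d)}})\in\mathbb R^d$ has law $\mu=\sum_j\pi_j\nu_j$, where $\nu_j$ is its law in category $j$. Put
$$S_j=\operatorname{supp}\nu_j,\qquad S=\bigcup_jS_j,\qquad \Delta=\min_{i\ne j}|z_i-z_j|,\qquad D=\operatorname{diam}S.$$

Three codebooks are of particular interest.

- *One-hot:* $z_j=e_j\in\mathbb R^K$.
- *Scaled logit:* $z_j=e_j\in\mathbb R^{K-1}$ for $j<K$, and $z_K=-(1,\dots,1)$. These are the normalized log-ratio prototypes of Shen and Shen (2026), for every value of their smoothing parameter.
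- *Dummy:* $z_j=e_j\in\mathbb R^{K-1}$ for $j<K$, and $z_K=0$.

In the last two, category $K$ is the *reference*.

### 2.2 Flow Matching and Tolerance

Take independent $Y_0\sim\gamma$ and $Y_1\sim\mu$, and let $Y_t=(1-t)Y_0+tY_1$. The population field is $v^\star(t,y)=\mathbb E[Y_1-Y_0\mid Y_t=y]$. A *learned field* is any measurable $\hat v$ that is Lipschitz in $y$ on compact subsets of $[0,1)\times\mathbb R^d$ and satisfies
$$\delta:=\|\hat v-v^\star\|_\infty<\infty.$$

A trajectory of $\hat v$ *generates* $j$ if its categorical block converges to $z_j$ as $t\to1$. Let $\hat\pi_j$ be the probability of this event for a Gaussian initial point, which we call the *seed*. The *tolerance* of category $k$ is
$$\tau_k=\sup\{\delta_0\ge0:\ \hat\pi_k\ge\pi_k/2\text{ for every learned field with }\delta\le\delta_0\}.$$

For every harmful field constructed below, almost every trajectory generates some category. Our bounds on $\tau_k$ therefore hold for any decoder that is correct near each codeword, including maximum-probability decoding.

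### 2.3 Signal-to-Noise Coordinates

Set $r=t/(1-t)$ and $u=y/(1-t)$, and define
$$W(r,u)=\int e^{-|u-rw|^2/2}\,\mu(dw).$$
The posterior law of $Y_1$ is $W^{-1}e^{-|u-rw|^2/2}\mu(dw)$. Denote its mean by $m$, its covariance by $\Sigma$, and its category probabilities by $q_j$. Since $v^\star=(m-y)/(1-t)$, exact and learned trajectories solve
$$\dot u=m(r,u),\qquad \dot{\hat u}=m(r,\hat u)+g(r,\hat u),\qquad |g|\le\frac{\delta}{1+r},\tag{1}$$
where $g=(1-t)(\hat v-v^\star)$. We have $\|\Sigma\|\le D^2/4$, and differentiation gives
$$\nabla m=r\Sigma,\qquad \frac{d}{dr}\{-\log W(r,\hat u)\}=r\operatorname{tr}\Sigma+\langle g,\hat u-rm\rangle.\tag{2}$$

For $g=0$, the second identity is the continuity equation. Thus $u(r)$ has density proportional to $W(r,\cdot)$, and is distributed as $\xi+rY_1$ with an independent $\xi\sim\gamma$. Translating $S$ by $c$ replaces $u$ by $u+rc$, so we may apply rigid motions freely.

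**Lemma 2.1 (Capture).** *There is $C_1\ge32/\Delta$, independent of $\pi$, with the following property. Let $R_j=C_1\sqrt{1+\log(1/\pi_j)}$ and $\delta\le1$. If $\operatorname{dist}(\hat u(r),rS_j)<r\Delta/16$ for some $r\ge R_j$, then the trajectory generates $j$.*

This is a quantitative form of the absorption property of Wan et al. (2025). Its proof, like the other deferred proofs, is in Appendix A.

Let $\Gamma_j$ be the set of seeds whose exact trajectory meets the condition of the lemma. These sets are open and disjoint. The law of $u(r)$ as $r\to\infty$ gives $\gamma(\Gamma_j)\ge\pi_j$ for every $j$, and hence $\gamma(\Gamma_j)=\pi_j$.

Write $R=R_k$. A seed is *typical for* $y\in S_k$ if $|u(R)-Ry|\le a^{1/4}$. For small $\rho$, such seeds lie in $\Gamma_k$. For every closed $G\subset S_k$, the law of $u(R)$ gives
$$\gamma\{\text{seeds typical for some }y\in G\}\ge(\nu_k(G)-o(1))\rho.\tag{3}$$

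## 3 Geometry of Rare Categories

This section treats arbitrary mixed data. Consider a sequence of categorical laws for which the limits
$$\alpha_j=\lim\frac{\log(1/\pi_j)}{a}\in[0,\infty]$$
exist. Every sequence has such a subsequence. Note that $\alpha_k=1$ and $\min_j\alpha_j=0$.

### 3.1 The Limiting Path

Put $\alpha(w)=\alpha_j$ for $w\in S_j$, and define
$$\mathcal E(s,U)=\min_{w\in S}\Big\{\alpha(w)+\tfrac12|U-sw|^2\Big\}.$$
Let $\mathcal A(s,U)$ be the set of minimizers, which we call *active*. Consider Lipschitz solutions of
$$U'(s)\in\operatorname{conv}\mathcal A(s,U(s))\quad\text{for almost every }s>0.\tag{4}$$

**Lemma 3.1 (Limiting path).** *For each $y\in S_k$, exactly one solution $U_y$ of (4) equals $sy$ for all large $s$. It depends continuously on $y$. Put $E_y(s)=\mathcal E(s,U_y(s))$.*

*(a) The distance between any two solutions of (4) is nondecreasing in $s$. For $s\ge\sqrt2/\Delta$, we have $U_y(s)=sy$ and $E_y(s)=1$.*

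*(b) For almost every $s$, each active $w$ satisfies $\frac{d}{ds}\frac12|U_y(s)-sw|^2=E_y'(s)$. If $U_y'(s)=\sum_i\omega_iw_i$ is a convex combination of active points, then*
$$E_y'(s)=s\sum_i\omega_i|w_i-U_y'(s)|^2.\tag{5}$$

*(c) Uniformly over $y$, over seeds typical for $y$, and over $r\le R$,*
$$u(r)=\sqrt a\,\{U_y(r/\sqrt a)+o(1)\},\qquad -\log W(r,u(r))=a\,\{E_y(r/\sqrt a)+o(1)\}.$$

Define the *compression exponent* of a rare row $y$ by
$$\kappa(y)=1-\tfrac12|U_y(0)|^2=\int_0^\infty E_y'(s)\,ds\in[0,1].$$
The Gaussian density at the seeds of $y$ is $\rho^{1-\kappa(y)+o(1)}$. If $\kappa(y)>0$, a set of mass $\rho$ must be thin there.

### 3.2 Two-Sided Stability Bounds

**Theorem 3.2 (Tolerance of the flat joint model).** *Let $\kappa_-$ and $\kappa_+$ be the smallest and largest medians of $\kappa$ under $\nu_k$. Then*
$$\rho^{\kappa_++o(1)}\le\tau_k\le\min\Big\{\rho^{\kappa_-/d-o(1)},\ \frac{C}{\sqrt{\log(1/\rho)}}\Big\}.$$

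In particular, $\tau_k\ge\rho^{1+o(1)}$ for every encoding. For a categorical flow ($p=0$), the tolerance is $\rho^{o(1)}$ exactly when $\kappa(z_k)=0$. The next result makes the condition explicit when each category is either frequent or at least as rare as $k$.

**Theorem 3.3 (Convex-hull criterion).** *Suppose that each $\alpha_j$ is either $0$ or at least $1$. Let $S_0$ be the union of the $S_j$ with $\alpha_j=0$. For $y\in S_k$, put $\ell=\operatorname{dist}(y,S_0)$ and $h=\operatorname{dist}(y,\operatorname{conv}S_0)$. Then*
$$\kappa(y)\le1-h^2/\ell^2,\qquad\text{and}\qquad \kappa(y)=0\iff h=\ell.$$

*Proof.* Write $U=U_y$, $E=E_y$ and $s_1=\sqrt2/\ell$. The point $y$ is active at $(s,sy)$ for $s\ge s_1$. By Lemma 3.1(a), $U=sy$ and $E=1$ there.

Let $w_0\in S_0$ be nearest to $y$. The path $sw_0$ solves (4), so $\frac12|U-sw_0|^2$ is nondecreasing. It is at least $E$, and it equals $1$ at $s_1$.

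Let $[s_0,s_1]$ be the part of $[0,s_1]$ where $E=1$. On this interval $|U-sw_0|^2=2$. By (5), at almost every time in it, $U'$ is itself an active point $w$. Differentiating gives $\langle U-sw_0,w-w_0\rangle=0$, so $|U-sw|^2=2+s^2|w-w_0|^2$. Since $w$ is active, $w=w_0$. Before $s_0$ we have $E<1$, so only points of $S_0$ are active. Thus
$$U(s_1)=s_1y,\qquad U'\in\operatorname{conv}S_0\ \text{ almost everywhere on }[0,s_1].\tag{6}$$
It follows that $|U(0)|\ge s_1h$, which is the inequality.

If $\kappa(y)=0$, then $s_0=0$ and $U(s)=s_1(y-w_0)+sw_0$ on $[0,s_1]$. Because $E=1$, each $w\in S_0$ satisfies $|s_1(y-w_0)-s(w-w_0)|^2\ge2$. Letting $s\downarrow0$ gives $\langle y-w_0,w-w_0\rangle\le0$. Hence $w_0$ is the projection of $y$ on $\operatorname{conv}S_0$, and $h=\ell$. ∎

For example, take a binary label and one numerical feature. If the minority values lie in a gap of the majority support, the flat model has polynomially small tolerance, however the label is encoded.

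## 4 Stability Exponents for Categorical Encodings

From now on $p=0$, as in the categorical stage of a block-conditional generator. Define the *exponent* and the *aspect ratio* of a codebook by
$$\lambda(z)=\limsup_{\rho\to0}\ \sup_{(\pi,k):\,\pi_k=\rho}\frac{\log\tau_k}{\log\rho},\qquad A(z)=\frac D\Delta.$$
A smaller exponent is better. The *middle angle* of three codewords is the second largest angle of their triangle. It is always acute, and it is zero for collinear points.

### 4.1 Main Result: Exact Exponents

**Theorem 4.1 (Middle-angle law).** *Let $K\ge3$, and let $\theta(z)$ be the smallest middle angle among all triples of codewords. Then*
$$0<\cos^2\theta(z)\le\lambda(z)\le\min\{1,\ A(z)^2/4\}.$$
*For $K=3$, we have $\lambda(z)=\cos^2\theta(z)$.*

Table 1 follows by evaluating these bounds on the indicated triples.

**Table 1.** Exponents of standard encodings with $K\ge3$ categories.

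| Encoding | Side lengths of a triple | $\lambda(z)$ |
|---|---|---|
| Integer labels $z_j=j$ | $1,1,2$ | $1$ |
| Binary digits (Chen et al., 2023) | $1,1,\sqrt2$ | $\ge1/2$ |
| Two concatenated one-hot columns | $\sqrt2,\sqrt2,2$ | $1/2$ |
| Dummy, with an arbitrary reference | $1,1,\sqrt2$ | $1/2$ |
| One-hot | $\sqrt2,\sqrt2,\sqrt2$ | $1/4$ |
| Scaled logit, $K\ge4$ | $\sqrt2,\sqrt2,\sqrt2$ | $\ge1/4$ |
| Scaled logit, $K=3$ | $\sqrt2,\sqrt5,\sqrt5$ | $1/10$ |

### 4.2 An Explicit Harmful Error

The lower bound on $\lambda$ is produced by a single tanh unit whose slope stays bounded as $\rho\to0$.

**Theorem 4.2 (Loss of a rare category).** *Take three codewords with middle angle $\theta$, and let $k$ be a vertex of largest angle. Give the other two vertices equal probabilities, and give every remaining category, including $k$, probability $\rho$. For all $0<\beta<\cos^2\theta$ and $L>0$, there is a learned field, exact for $t>1/2$, such that*
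$$\|\hat v-v^\star\|_\infty\le2\rho^\beta,\qquad \operatorname{Lip}_y(\hat v-v^\star)\le4L,\qquad \hat\pi_k=(e^{-L}+o(1))\rho.$$

*For scaled-logit coordinates with $K\ge4$, the same conclusion holds for $k=3$ and $0<\beta<\frac14\{1-(K+1)^{-2}\}$ when $\pi_1=\pi_2=\pi_K$ and all other probabilities equal $\rho$.*

The second statement shows that choosing a most frequent reference does not remove the power law for logit coordinates.

## 5 Optimal Categorical Coordinates

### 5.1 Encodings Chosen Without the Frequencies

Let $\lambda^*(K,A)$ be the infimum of $\lambda(z)$ over all $K$-level codebooks, in any dimension, with aspect ratio at most $A$.

**Theorem 5.1 (Optimal trade-off).** *Let $K\ge3$, $A\ge1$ and $n=\lceil\log_2K\rceil-1$. There is an absolute constant $C$ such that*
$$\tfrac15A^{-2/n}\le\lambda^*(K,A)\le CA^{-2/n}.$$
*Moreover, $\lambda^*(K,A)\to1/4$ whenever $K\to\infty$ with $A=K^{o(1)}$.*

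Any fixed improvement on the one-hot exponent therefore requires distances that differ by a power of $K$. For large $A$, the upper bound is attained by binary digits on geometrically decreasing scales. The scaling is suggested by the passage from optimal transport to the Knothe map in Carlier et al. (2010).

### 5.2 Encodings With a Frequent Reference

In dummy coding, the origin is the projection of $z_k$ on the convex hull of the other codewords, for every $k<K$. Theorem 3.3 therefore suggests placing a frequent category there.

**Theorem 5.2 (Dummy coding).** *Use dummy coding with $K\ge2$ and $\pi_K\ge c_0>0$. Let $\pi_k=\rho\to0$, with the other probabilities arbitrary. If*
$$\|\hat v-v^\star\|_\infty=o\left(\frac1{\sqrt{\log(1/\rho)}\,\log\log(1/\rho)}\right),\tag{7}$$
*then $\hat\pi_k/\pi_k\to1$. The same holds under nearest-codeword decoding.*

A most frequent reference satisfies the hypothesis with $c_0=1/K$. By Theorem 3.2, no encoding improves the scale in (7) by more than the iterated logarithm.

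*Remark 5.3 (Padding).* Replace each one-hot training vector by zero with probability $1/2$, and discard zero vectors at generation. This is dummy coding with $K+1$ levels and $c_0=1/2$. Theorem 5.2 then applies without knowledge of the frequencies, at the price of rejecting about half of the samples.

**Corollary 5.4 (Flat versus block-conditional generation).** *Consider a binary label and a binary predictor, both in one-hot or both in scaled-logit coordinates. The flat joint model has exponent $1/2$. Suppose instead that the label is drawn from its marginal and the predictor by a conditional flow. Then, under (7), every cell of probability $\rho$ is generated with probability $(1+o(1))\rho$.*

*Proof.* The four joint codewords form a square, so both bounds in Theorem 4.1 equal $1/2$.

A two-point codebook is a dummy codebook after a similarity, with its more frequent point as reference. Rescaling changes the bound in (1) by a constant factor, and orthogonal coordinates do not affect the posterior. The conditional probability of the cell is at least $\rho$. Along subsequences where it tends to zero, Theorem 5.2 applies. Where it stays bounded below, it is enough that the conditional law has additive error $o(1)$. This follows from Grönwall's inequality on a fixed long interval and Lemma 2.1. ∎

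## 6 Discussion

*Representation versus conditional structure.* In the worst-case sense studied here, the results confirm the thesis of Shen and Shen (2026) that coordinates and factorization both matter under imbalance. The relevant geometry is the Euclidean arrangement of the codewords. Moving their reference codeword from $-(1,\dots,1)$ to the origin, with a frequent reference, changes the required accuracy from polynomial to logarithmic.

*Deterministic versus stochastic sampling.* The power laws are specific to the deterministic flow. The stochastic sampler (Montanari, 2023) solves $dZ_s=m(\sqrt s,Z_s/\sqrt s)\,ds+dB_s$, and $Z_s$ has the law of $sY_1+\sqrt s\,\xi$. Stop it at $s=R^2$ and decode $Z_s/s$. Replacing $m$ by $m+g$ adds a drift with squared integral at most $V=2\delta^2\log(1+R)$. For any event and any $N>1$, Girsanov's theorem and Hölder's inequality give $P\le\hat P^{1-1/N}e^{NV/2}$. Under (7), we may take $a\ll N\ll1/V$. The rare category then keeps mass at least $(1-o(1))\rho$ for every encoding.

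*Limitations and future directions.* The exponents describe worst-case errors as $\rho\to0$ with the codebook fixed. We do not show that training produces such errors, and we do not treat time discretization. The error in Theorem 4.2 has a bounded derivative but not a small one. Theorem 3.2 leaves a factor $d$ between the exponents for a general categorical law, and the exact logit exponent for $K\ge4$ remains open. Except in Section 5.2, we study only loss of mass, and overproduction may have different exponents.

## Appendix A. Supplemental Proofs

By compactness,
$$c(\epsilon):=\min_j\inf_{w\in S_j}\nu_j(B(w,\epsilon))>0\qquad\text{for every }\epsilon>0.$$

### A.1 Proof of Lemma 2.1

The relative entropy of the posterior with respect to $\mu$ is nonnegative. This gives
$$-\log W\ge\tfrac12|\hat u-rm|^2+\tfrac12r^2\operatorname{tr}\Sigma.$$
Put $V(r)=-r^{-2}\log W(r,\hat u(r))$. By (2),
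$$\dot V\le\frac{|g|\,|\hat u-rm|}{r^2}-\frac{|\hat u-rm|^2}{r^3}\le\frac{|g|^2}{4r}\le\frac1{4r^3}.$$
At the time in the hypothesis, $W\ge\pi_j\,c(\Delta/16)\,e^{-r^2\Delta^2/128}$. For large $C_1$, we therefore have $V<\Delta^2/32$ at that time and all later times.

Since $V\ge\frac12\operatorname{dist}(\hat u/r,S)^2$, the point $\hat u/r$ stays within $\Delta/4$ of $S$. By continuity it stays within $\Delta/4$ of $S_j$. Hence
$$1-q_j\le e^{-9r^2\Delta^2/32}/W\le e^{-r^2\Delta^2/4}.$$
The categorical block of $\dot{\hat u}$ tends to $z_j$. So does that of $\hat u/(1+r)$, which is the original trajectory. ∎

### A.2 Proof of Lemma 3.1

*Part (a) and uniqueness.* Let $w\in\mathcal A(s,U)$ and $\tilde w\in\mathcal A(s,\tilde U)$ with $s>0$. Adding the two minimality inequalities gives $\langle U-\tilde U,w-\tilde w\rangle\ge0$. This extends to convex hulls, so distances between solutions are nondecreasing. The ray $sy$ solves (4) for $s\ge\sqrt2/\Delta$, because $y$ is then active. Uniqueness, continuity in $y$, and (a) follow.

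*Part (b).* Let $U_y$ and $E_y$ be differentiable at $s$. For active $w$, the function $s'\mapsto\alpha(w)+\frac12|U_y(s')-s'w|^2$ touches $E_y$ from above at $s$. Hence
$$E_y'(s)=\langle U_y(s)-sw,\ U_y'(s)-w\rangle.$$
Averaging over the $w_i$ with weights $\omega_i$ gives (5).

*Existence and part (c).* The positivity of $c(\epsilon)$ gives the Laplace estimate
$$-a^{-1}\log W(\sqrt a\,s,\sqrt a\,U)\to\mathcal E(s,U),$$
locally uniformly. Fix $(s_0,U_0)$ and an open neighborhood $N$ of $\mathcal A(s_0,U_0)$. For $(s,U)$ near $(s_0,U_0)$, the cost on $S\setminus N$ exceeds $\mathcal E(s,U)$ by a positive constant. The posterior mass of $S\setminus N$ therefore tends to zero uniformly there.

Every $y$ has typical seeds, obtained by solving backward from $Ry$. Take any sequence of seeds typical for points $y_n$. The paths $u(\sqrt a\,s)/\sqrt a$ are uniformly Lipschitz. Along a subsequence, $y_n\to y$ and the paths converge locally uniformly to a path $U$ with $U(C_1)=C_1y$.

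By posterior concentration, the difference quotients of $U$ at any $s_0$ approach $\operatorname{conv}\mathcal A(s_0,U(s_0))$. So $U$ solves (4) on $[0,C_1]$. Continued by the ray $sy$, it is $U_y$. Since the sequence was arbitrary, (c) follows. ∎

### A.3 Proof of Theorem 3.2

For a seed $x$, put $\Lambda(x)=\int_0^Rr\|\Sigma(r,u(r))\|\,dr$. Note that $\Lambda(x)=O(a)$.

**Lemma A.1.** *For small $\rho$, a typical seed $x$ generates $k$ under every learned field with $\delta\le a^{-2}e^{-\Lambda(x)}$.*

*Proof.* Moving $u$ by $\zeta$ multiplies the posterior density by at most $e^{rD|\zeta|}$. Since the mean minimizes mean-square deviation, $\Sigma(r,u+\zeta)\preceq e^{rD|\zeta|}\Sigma(r,u)$. As long as $r\le R$ and $|\hat u-u|\le1/(aRD)$, Grönwall's inequality gives
$$|\hat u-u|\le\delta\log(1+R)\exp\{e^{1/a}\Lambda(x)\}=O(a^{-2}\log a).$$
This is smaller than $1/(aRD)$, so the bound holds up to time $R$. Now apply Lemma 2.1. ∎

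Let $O=\bigcup_{j\ne k}\Gamma_j$. This is an open set of measure $1-\rho$.

**Lemma A.2.** *Suppose that every point of a Borel set $G\subset\Gamma_k$ is at distance less than $\eta$ from $O$. For each $\epsilon\in(0,1)$, some learned field has $\delta\le C\eta/\epsilon$ and $\hat\pi_k\le\rho-\gamma(G)+2\epsilon\rho$.*

*Proof.* Tile $\mathbb R^d$ by a uniformly shifted grid of cubes of side $l=\sqrt d\,\eta/\epsilon$. Call a cube *mixed* if its interior meets $O$. Two points within distance $\eta$ are separated with probability at most $\epsilon$. For some shift, mixed cubes therefore cover a part of $G$ of measure at least $(1-\epsilon)\gamma(G)$. The other cubes lie in $\Gamma_k$ up to a null set, so their total measure is at most $\rho-(1-\epsilon)\gamma(G)$.

In a mixed cube $Q$, choose a ball $B(x_Q,b_Q)\subset Q\cap O$. Choose a smaller closed cube $Q'$ that contains $x_Q$ and lies in the interior of $Q$. Let $\psi_Q$ be a smooth cutoff with values in $[0,1]$, equal to one on $Q'$ and supported in the interior of $Q$. The field
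$$2\sqrt d\,l\,\psi_Q(x)\,\frac{x_Q-x}{\sqrt{|x_Q-x|^2+b_Q^2}}$$
carries $Q'$ into the ball in unit time. Let $f$ be the sum of these fields over finitely many mixed cubes. Choose the cubes and the $Q'$ so that the $Q'$ cover all but $\epsilon\rho$ of the mass of the mixed cubes.

Let $\Psi_r$ be the exact flow map. Put $g=(D\Psi_r\,f)\circ\Psi_r^{-1}$ for $r\le1$, and $g=0$ afterward. Then $\Psi_r^{-1}(\hat u(r))$ follows $f$ during $[0,1]$, which gives the bound on $\hat\pi_k$. Finally, $\|D\Psi_r\|\le e^{D^2/8}$ for $r\le1$, so $\delta\le C\eta/\epsilon$. ∎

*Lower bound.* By (2) and Lemma 3.1(c), a seed typical for $y$ satisfies
$$\Lambda(x)\le\int_0^Rr\operatorname{tr}\Sigma\,dr=(\kappa(y)+o(1))a.$$
For each $\epsilon>0$, the set $\{\kappa\le\kappa_++\epsilon\}$ has $\nu_k$-measure greater than $1/2$. Lemma A.1 and (3) give $\tau_k\ge\rho^{\kappa_++\epsilon+o(1)}$.

*Polynomial upper bound.* Let $0<2\epsilon<\kappa_-$ and $\eta=\rho^{(\kappa_--2\epsilon)/d}$. If $x$ is typical for $y$ and $\kappa(y)\ge\kappa_--\epsilon$, then Lemma 3.1(c) gives
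$$\gamma(B(x,\eta))\ge\eta^d\rho^{1-\kappa(y)+o(1)}\ge\rho^{1-\epsilon+o(1)}>\rho.$$
So this ball meets $O$. By (3), such seeds carry at least a fixed fraction, greater than $1/2$, of the mass of $\Gamma_k$. Lemma A.2 gives $\tau_k=O(\eta)$. The case $\kappa_-=0$ is covered by the next bound.

*Universal upper bound.* The Gaussian isoperimetric inequality (Borell, 1975) states that the open $\eta$-neighborhood of a Borel set $F$ has measure at least $\Phi(\Phi^{-1}(\gamma(F))+\eta)$. Take $F=\{x:\operatorname{dist}(x,O)\ge\eta\}$, whose neighborhood misses $O$. For $\eta=2/\sqrt a$ and small $\rho$,
$$\gamma(F)\le\Phi(\Phi^{-1}(\rho)-\eta)\le\rho\,e^{-\eta|\Phi^{-1}(\rho)|}\le e^{-2}\rho.$$
Apply Lemma A.2 to $\Gamma_k\setminus F$. ∎

### A.4 Proof of Theorem 4.2

*Step 1: typical trajectories start near the bisector.* Choose coordinates $u=(u_1,u_\perp)$ in which the frequent codewords are $(\pm b,0)$ and $z_k=(c,z_\perp)$ with $c\ge0$. The angles at the frequent codewords are acute, so $c<b$. Put $\ell^2=(b-c)^2+|z_\perp|^2$. Then $\cos\theta=(b-c)/\ell$.

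Let $r_1=\sqrt{2a}/\ell$. By (6) and Lemma 3.1(c), typical trajectories satisfy
$$u_1(r_1)=r_1c+o(\sqrt a),\qquad \tfrac12|u_\perp(r)|^2=a\sin^2\theta+o(a)\quad(r\le r_1).$$
If $\bar q$ is the total posterior probability of the rare categories, then
$$m_1=b\tanh(rbu_1)+O(\bar q).\tag{8}$$

Define $F_r(x)=\frac12\{\Phi(x-rb)-\bar\Phi(x+rb)\}$. It satisfies $\partial_rF_r(x)=-b\tanh(rbx)F_r'(x)$. The two frequent terms of $W$ give $W\ge c'F_r'(u_1)e^{-|u_\perp|^2/2}$ for a constant $c'>0$. Also $\bar q\le K\rho/W$. Hence, for $r\le r_1$,
$$\Big|\frac d{dr}F_r(u_1(r))\Big|\le CF_r'(u_1)\,\bar q\le C\rho\,e^{|u_\perp|^2/2}\le\rho^{\cos^2\theta-o(1)}.$$
At the endpoint,
$$|F_{r_1}(u_1(r_1))|\le\bar\Phi\big(r_1(b-c)-o(\sqrt a)\big)\le\rho^{\cos^2\theta-o(1)}.$$
Integrate from $1$ to $r_1$. The function $F_1$ is increasing, with $F_1(0)=0$ and $F_1'(0)>0$. We conclude that
$$|u_1(1)|=o(\rho^\beta)\quad\text{uniformly over typical seeds}.\tag{9}$$

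*Step 2: the perturbation.* Put $\eta=\rho^\beta$. Let $g=(\eta\tanh(Lu_1/\eta),0)$ for $r\le1$, and $g=0$ afterward. Since $1-t\ge1/2$ when $r\le1$, the stated bounds on $\hat v-v^\star$ hold. The number $\hat\pi_k$ is the probability that $\hat u(1)\in\Psi_1(\Gamma_k)$.

Let $\hat W$ be the density of the learned state, normalized like $W$. Liouville's formula and (2) give, along learned trajectories,
$$\log\frac{\hat W}{W}(1,\hat u(1))=\int_0^1\{-\nabla\cdot g+\langle g,\hat u-rm\rangle\}\,dr.$$
The region $|\hat u(1)|>a$ has probability $o(\rho)$. Elsewhere the second term is $O(\eta a)=o(1)$. Since $\nabla\cdot g\ge0$, the density ratio is at most $1+o(1)$ there. The image under $\Psi_1$ of the nontypical part of $\Gamma_k$ thus contributes $o(\rho)$.

Now follow the learned flow backward from $\Psi_1(x)$, where $x$ is typical. Here $|\hat u|=O(\sqrt a)$, so $\bar q\le\rho e^{O(\sqrt a)}=o(\eta)$. The first component of $g$ and the tanh term in (8) both have the sign of $\hat u_1$. Therefore $\frac d{dr}|\hat u_1|\ge-o(\eta)$.

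Together with (9), this gives $|\hat u_1|=o(\eta)$ throughout $[0,1]$. Hence $\nabla\cdot g=L+o(1)$, and the density ratio is $e^{-L}+o(1)$. Typical seeds have mass $(1-o(1))\rho$, which proves the first statement.

*Step 3: logit coordinates with a frequent reference.* Let $\bar z=(z_1+z_2)/2$, and consider $U(s)=z_3-\bar z+s\bar z$. Then $U(1)=z_3$ and
$$|U-sz_1|^2=|U-sz_2|^2=\tfrac32+\tfrac12s^2,\qquad |U-sz_K|^2=\tfrac32-s+(K+\tfrac32)s^2.$$
For $1/(K+1)<s<1$, exactly $z_1$ and $z_2$ are active. By Lemma 3.1(a), $U$ is the limiting path on this interval. Thus $q_1+q_2\to1$ when $r/\sqrt a$ lies in a compact subinterval.

Let $u_1$ be the coordinate along $z_1-z_2$, and put $b=1/\sqrt2$. All other codewords lie on the bisector, so $\dot u_1=(q_1+q_2)\,b\tanh(rbu_1)$. Unless $u_1$ vanishes identically,
$$\frac d{dr}\log|\sinh(rbu_1)|\ge(q_1+q_2)\,rb^2.$$
At $r=\sqrt a$ we have $u_1=o(\sqrt a)$, so the logarithm is at most $o(a)$. Integrating back to $r=1$ gives
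$$|u_1(1)|\le\rho^{\frac14\{1-(K+1)^{-2}\}-o(1)}.$$
So (9) holds. Step 2 applies again, because $m_1$ has the sign of $u_1$. ∎

### A.5 Proof of Theorem 4.1

Theorem 4.2 with $L=1$ gives $\lambda\ge\cos^2\theta(z)$. For the upper bounds we may pass to subsequences on which the $\alpha_j$ exist. Theorem 3.2 gives $\lambda\le1$.

Put $r_*=\sqrt{2a}/\Delta$. By (2) and Lemma 3.1(a,c), typical seeds satisfy $\int_{r_*}^Rr\operatorname{tr}\Sigma\,dr=o(a)$. Hence
$$\Lambda(x)\le\frac{D^2r_*^2}{8}+o(a)=\Big(\frac{A(z)^2}4+o(1)\Big)a.$$
Lemma A.1 gives $\lambda\le A(z)^2/4$.

Let $K=3$, and write $U$ and $E$ for the limiting path of $z_k$ and its energy. Let $z_i$ be a nearest codeword to $z_k$, and let $\vartheta$ be the angle at $z_i$. Let $s_1$ be the first $s$ for which $z_k$ is active at $(s,sz_k)$. Then $U=sz_k$ for $s\ge s_1$, and
$$\alpha_i+\tfrac12s_1^2|z_k-z_i|^2\ge1.$$

Since $E\le1$, the point $z_k$ can be active only when $U=sz_k$. It is therefore inactive before $s_1$. Consequently, on $[0,s_1]$, the component of $U-sz_i$ orthogonal to the line through the other two codewords has constant length $s_1|z_k-z_i|\sin\vartheta$. Whenever $z_i$ is active on this interval,
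$$E\ge\alpha_i+\tfrac12s_1^2|z_k-z_i|^2\sin^2\vartheta\ge\sin^2\vartheta.$$

Where $E<\sin^2\vartheta$, only the third codeword is active, so $E'=0$ almost everywhere by (5). Since $E$ is Lipschitz and reaches $1$, this set is empty. Thus $\kappa\le\cos^2\vartheta$.

Finally, $\vartheta$ is the larger of the two angles not at $z_k$. So $\theta(z)\le\vartheta\le180^\circ-\theta(z)$, and $\kappa\le\cos^2\theta(z)$. Apply Theorem 3.2. ∎

### A.6 Proof of Theorem 5.1

*Lower bounds.* Let $\lambda=\lambda(z)$, which we may assume is less than $1$. Consider any triple with sides $l_1\le l_2\le l_3$ and opposite angles $\theta_1\le\theta_2\le\theta_3$. Theorem 4.1 gives $\cos^2\theta_2\le\lambda$, so
$$l_1=l_3\cos\theta_2+l_2\cos\theta_3\le2\sqrt\lambda\,l_3,\qquad l_2\ge l_3\sin\theta_2\ge\sqrt{1-\lambda}\,l_3.\tag{10}$$

Take a set of codewords of diameter $D_0$ and a pair realizing the diameter. By the first inequality, every point is within $2\sqrt\lambda\,D_0$ of a member of the pair. This splits the set in two. By the second inequality, each part has diameter at most $2\sqrt{\lambda/(1-\lambda)}\,D_0$.

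Repeat the splitting $n$ times. Since $K>2^n$, some part still contains two points. Hence $4\lambda/(1-\lambda)\ge A^{-2/n}$, which gives $\lambda\ge A^{-2/n}/5$.

Next suppose that $\lambda\le\lambda_0<1/4$, and put $\omega=2\sqrt{\lambda_0}<1$. In a set of diameter $D_0$, take a maximal subset with mutual distances greater than $D_0/4$. Color each pair by the integer $j$ for which its distance lies in $(\omega^{j+1}D_0,\omega^jD_0]$. The number of colors depends only on $\lambda_0$, and (10) forbids monochromatic triangles. By Ramsey's theorem, the subset has at most $N=N(\lambda_0)$ points.

Every set of codewords thus splits into at most $N$ parts of at most half its diameter. It follows that $K\le N^{1+\log_2A}$. This fails for large $K$ when $A=K^{o(1)}$. One-hot coordinates give $\lambda^*\le1/4$, so $\lambda^*\to1/4$.

*Upper bound.* Fix $0<\sigma\le1/3$. Take any $K$ of the vectors $(\sigma^ib_i)_{i=0}^n$ with $b\in\{0,1\}^{n+1}$. The aspect ratio is at most $2\sigma^{-n}$. We show that, for all $k$ and $\alpha$,
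$$\kappa\le C\sigma^2\quad\text{with an absolute constant }C.\tag{11}$$
If $2A^{-1/n}\le1/3$, the theorem then follows from Theorem 3.2 with $\sigma=2A^{-1/n}$. Otherwise one-hot coordinates give $\lambda^*\le1/4\le9A^{-2/n}$.

By a rigid motion, assume $z_k=0$. Write the limiting path as $U_i=-y_i$, with $y_i'=-\sigma^if_i$ and $f_i\in[0,1]$. Each $y_i$ is nonnegative and nonincreasing, and $\sum_iy_i(0)^2\le2$. The cost of the word $b$ is $\frac12|U|^2+\alpha_b+\sum_ib_ic_i$, where
$$c_i=s\sigma^iy_i+\tfrac12s^2\sigma^{2i},\qquad c_i'=\sigma^iy_i+s\sigma^{2i}(1-f_i)\ge0.$$
By (5),
$$\kappa=\int_0^\infty s\sum_i\sigma^{2i}f_i(1-f_i)\,ds.$$

Let $I_i$ be the set of times $s>0$ at which Lemma 3.1(b) holds and $i$ is the first index with $0<f_i<1$. Omit indices for which $I_i$ is empty. At a time in $I_i$, two active words agree before digit $i$ and differ at digit $i$. Their costs have equal derivatives, so $c_i'\le\sum_{j>i}c_j'$.

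Put $s_i=\sup I_i$, and define
$$T_i=\sigma^is_i,\qquad \bar\sigma=\frac{\sigma^2}{1-\sigma^2},\qquad G_i=\sum_{j>i}\sigma^{j-i}y_j(0),\qquad N_i=G_i+\bar\sigma T_i.$$
In the variable $x=\sigma^is$, the last inequality gives
$$y_i+x(1-f_i)\le N_i\quad\text{on }I_i.$$

The contribution of $I_i$ to $\kappa$ is at most $\int_{\sigma^iI_i}\{x(1-f_i)+\bar\sigma x\}\,dx$, and the integrand is at most $2N_i$. On the part of $\sigma^iI_i$ with $x>2N_i$, we have $dy_i/dx=-f_i\le-1/2$ and $0\le y_i\le N_i$. Since $y_i$ is monotone, that part has measure at most $2N_i$. So $\sigma^iI_i$ has measure at most $4N_i$, and
$$\kappa\le8\sum_iN_i^2\le16\sum_iG_i^2+16\bar\sigma^2\sum_iT_i^2.$$
Young's convolution inequality gives $\sum_iG_i^2\le2\sigma^2/(1-\sigma)^2$. It remains to bound $\sum_iT_i^2$.

The function $J(s)=\min_b\{\alpha_b+\sum_ib_ic_i(s)\}$ is nondecreasing from $0$ to $1$. By continuity, some word with $b_i=1$ is active at $s_i$. Use this word as a competitor at $s_i/2$. Since all $c_j$ are nondecreasing and $y_i(s_i/2)\le y_i(s_i)+T_i/2$,
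$$J(s_i)-J(s_i/2)\ge c_i(s_i)-c_i(s_i/2)\ge T_i^2/8.$$

Group the indices by the integer $l$ for which $s_i\in(2^{l-1},2^l]$. If $i_0$ is the smallest index in a group, then $T_i\le2\sigma^{i-i_0}T_{i_0}$ within that group. The group therefore contributes at most
$$\tfrac92T_{i_0}^2\le36\{J(2^l)-J(2^{l-2})\}$$
to $\sum_iT_i^2$. Summing over $l$ gives $\sum_iT_i^2\le72$, which proves (11). ∎

### A.7 Proof of Theorem 5.2

Along the learned trajectory, put $L_j=\pi_je^{r\hat u_j-r^2/2}$ for $j<K$, and $L_K=\pi_K$. Then $q_j=L_j/\sum_iL_i$ and $\dot{\hat u}_j=q_j+g_j$. Let $B=\sum_{i\ne k}L_i$, so that $B\ge\pi_K$.

Fix $0<\epsilon<1/4$. Choose $M$ with $\mathbb P(\max_i|\xi_i|>M)\le\epsilon$, and then a large fixed time $r_0$. On an extended probability space, write the exact state as $u(r_0)=\xi+r_0z_J$, with $\xi\sim\gamma$ and $J\sim\pi$ independent. By Grönwall's inequality on $[0,r_0]$ and (7),
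$$|\hat u(r_0)-u(r_0)|+\int_{r_0}^R\frac{\delta\,dr}{1+r}\le\eta$$
for a deterministic $\eta=o(a^{-1/2})$.

*Step 1: scalar comparison.* For a constant $b>0$, the equation
$$\dot x=\frac{\rho e^{rx-r^2/2}}{b+\rho e^{rx-r^2/2}}$$
conserves $H_b(r,x)=b\bar\Phi(x)-\rho\Phi(x-r)$. This is the usual conservation of quantiles in one dimension. The function $H_b$ decreases in $x$, and the drift increases in $x$.

If $B\ge b$, then $\hat u_k(r)+\int_r^R\delta(1+r')^{-1}dr'$ is a subsolution. If $B\le b$, subtracting the integral gives a supersolution. With these conditions required on $[r_0,R]$,
$$B\ge b\ \Longrightarrow\ H_b(R,\hat u_k(R))\ge H_b(r_0,u_k(r_0)+\eta),\tag{12}$$
$$B\le b\ \Longrightarrow\ H_b(R,\hat u_k(R))\le H_b(r_0,u_k(r_0)-\eta).\tag{13}$$

Put $F=\pi_K\bar\Phi(\xi_k)/\rho$, which is uniform on $[0,\pi_K/\rho]$. When $\epsilon\le F\le2$, we have $\xi_k=\sqrt{2a}+O(1)$. Shifting $\xi_k$ by $\eta$ then changes $F$ by a factor $1+o(1)$.

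*Step 2: lower bound.* Suppose that $J=K$, that $|\xi_i|\le M$ for $i\ne k$, and that $\epsilon\le F\le1-2\epsilon$. This event has probability at least $(1-\epsilon)(1-3\epsilon)\rho$.

While $|\hat u_i|\le M+1$ for all $i\ne k$, we have $B-\pi_K\le e^{r(M+1)-r^2/2}$. For large $r_0$, this bound is at most $\epsilon c_0$ on $[r_0,\infty)$ and has integral at most $c_0/2$. The coordinate bounds therefore persist until $R$, and $B\le(1+\epsilon)\pi_K$.

Apply (13) with $b=(1+\epsilon)\pi_K$. It gives $H_b(R,\hat u_k(R))\le-\epsilon\rho$, so $\Phi(\hat u_k(R)-R)\ge\epsilon$. Using also $q_k\le1$,
$$R-O(1)\le\hat u_k(R)\le R+\sqrt{2a}+O(1).$$
Since $\Delta=1$ and $R\ge32\sqrt a$, Lemma 2.1 shows that the trajectory generates $k$.

*Step 3: upper bound.* If $\hat u_k\le r/4$ at some $r\ge R$, then $q_k\le e^{-r^2/4}/c_0$, and the inequality $\hat u_k\le r/4$ persists. So $\hat u_k(R)\le R/4$ implies $\hat u_k/r\to0$. Such a trajectory neither generates $k$ nor is decoded as $k$. We call it *excluded*.

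Define $x_*$ by $\pi_K\bar\Phi(x_*)=(1+2\epsilon)\rho$. If $u_k(r_0)\le x_*$, then (12) with $b=\pi_K$ gives $\bar\Phi(\hat u_k(R))\ge\epsilon\rho$, and the trajectory is excluded.

It remains to consider the event $u_k(r_0)>x_*$. Its part with $J=K$ has probability $(1+2\epsilon)\rho$, and its part with $J=k$ has probability $o(\rho)$. For other values of $J$, the event means $F<1+2\epsilon$. Within it, by independence, the cases
$$\pi_J<\epsilon/K,\qquad F<\epsilon,\qquad \max_{i\ne k}|\xi_i|>M$$
have total probability at most $5\epsilon\rho/c_0$.

Outside these cases, as long as $|\hat u-\xi-rz_J|\le1$,
$$1-q_J\le\frac K\epsilon\Big\{e^{2r(M+1)-r^2/2}+\rho\,e^{r(\sqrt{2a}+O(1))-r^2}\Big\}.$$
For large $r_0$, the first term contributes at most $1/4$ to the integral over $[r_0,\infty)$. The second contributes at most $\rho^{1/2-o(1)}$. Since $|m-z_J|\le\sqrt2\,(1-q_J)$, the condition $|\hat u-\xi-rz_J|\le1$ persists until $R$. Hence $\hat u_k(R)\le\xi_k+1$, and the trajectory is excluded.

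For either decoding rule, we have shown that
$$(1-\epsilon)(1-3\epsilon)\le\liminf\frac{\hat\pi_k}\rho\le\limsup\frac{\hat\pi_k}\rho\le1+2\epsilon+\frac{5\epsilon}{c_0}.$$
Let $\epsilon\to0$. ∎
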